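# A Cube-Root Law for Traffic Reconstruction using Probe Vehicles in a Noisy Follow-the-Leader Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately traffic can be reconstructed between two Probe Vehicles (PVs) that are $N$ vehicles apart when drivers behave randomly. The model is a single-lane follow-the-leader system with independent white noises and a known concave speed law. The law must satisfy curvature and repulsion conditions, which cover Greenshields' law with moderate noise. After a transient of length $O(N)$, a deterministic observer attached to the leading PV locates all vehicles within $O(N^{1/3}(\log N)^{2/3})$, with high probability over polynomially long horizons. This requires that the PVs start at distance $O(N)$ and that the leader's speed stay in a compact range below the free-flow speed. The order is optimal, logarithm included: in equilibrium traffic no estimator improves it, even from the exact past and future trajectories of both PVs. Also in equilibrium, the best root-mean-square error midway between the PVs is of order $N^{1/3}$, and the resolution threshold for density fluctuations is $N^{2/3}$ vehicles.

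## I. Introduction

Traffic control needs the state of the whole road, while only a small fraction of the vehicles report their position. The basic design question is how the accuracy of the reconstruction depends on this fraction.

For the deterministic Lighthill–Whitham–Richards (LWR) model, the density between two PVs can be recovered exactly in finite time [2], and PV trajectories can be assimilated through Lax–Hopf formulas [3]. With robustness in mind, Barreau, Selivanov and Johansson [1] introduced an observer whose boundaries move with the PVs. They proved its convergence under matrix inequalities that limit the distance between PVs. Later approaches rely on learning [4], with a consistency result in the many-vehicle limit in [5].

Exact reconstruction is possible in the deterministic model because the unobserved drivers are perfectly predictable. If they are not, each of them creates disturbances, and the error must depend on their number $N$. Filters for stochastic models have been built from Gaussian approximations [6], and the required proportion of PVs has been assessed by simulation [7]. We know of no earlier result that identifies the best achievable accuracy for a nonlinear stochastic traffic model.

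The exponent found here is that of the Kardar–Parisi–Zhang class, which is known to appear in traffic automata [8]. The closest rigorous results are those of Landon, Noack and Sosoe [9] and Landon and Sosoe [10]. They prove fluctuations of order $N^{1/3}$ for the same kind of interacting diffusions, in equilibrium and for interactions of exponential type, which excludes Greenshields' law. In our terms, they evaluate one particular estimator, a shifted copy of the leader's trajectory. This does not address an arbitrary leader, nor the information contained in the complete trajectories of the PVs.

We treat both questions for a noisy follow-the-leader model satisfying Assumption 1 below, and prove the following.

1. The inviscid observer of [1], written for positions and with a fundamental diagram corrected for the noise, has uniform error $O(N^{1/3}(\log N)^{2/3})$ with high probability over polynomial horizons. The initial configuration is unknown, of length $O(N)$, and the leader is arbitrary with speeds bounded away from the free-flow speed.
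2. In equilibrium, no estimator has a smaller order of uniform error. The optimal error at a fixed time is of order $N^{1/3}$, compared with $N^{1/2}$ for linear interpolation.
3. In equilibrium, the density fluctuation of a group of $j$ vehicles midway between the PVs is recovered if $j\gg N^{2/3}$, and is asymptotically invisible if $1\ll j\ll N^{2/3}$.

Section II presents the model. Section III introduces the observer and the tools. Section IV contains the two main theorems, and Section V their consequences and an example. The longer auxiliary proofs are in the appendices.

**Notation:** The constants $c,C>0$ may change from line to line. They depend on the model and on fixed parameters such as the range of speeds, but never on the number of vehicles. Total variation distance is denoted by $d_{TV}$. For a compactly supported Lipschitz function $F$, we set $\|F\|^2=\int F'(t)^2dt$. The reflection of a path $x$ is $\check x(t)=-x(-t)$.

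## II. Traffic Flow Model

Vehicles with positions $X_0>X_1>\dots>X_N$ travel on one lane, and vehicles $0$ and $N$ are PVs. With the gaps $s_n=X_{n-1}-X_n$, we consider Newell's model [11] with noisy drivers:

$$dX_n=V(s_n)\,dt+\sigma\,dB_n,\qquad 1\le n\le N.\tag{1}$$

Here $\sigma>0$, and $B_0,B_1,\dots$ are independent two-sided standard Brownian motions. A *solution* is a family of continuous paths with positive gaps such that $X_n-\sigma B_n$ has derivative $V(s_n)$ for $n\geq1$. Adding a constant to all positions gives another solution.

**Assumption 1.** The function $V\in C^2(0,\infty)$ is nondecreasing and $v_f=\sup V\in(0,\infty)$. For some $c_0>0$ and $k\ge1$,

$$-V''(s)\ge c_0(1+s)^{-k}V'(s),\qquad \limsup_{s\to0}sV(s)<-\sigma^2,\tag{2}$$

and $V(s)\ge-s^{-k}$ for small $s$.

The first condition is a quantitative form of concavity. The second is a short-range repulsion that keeps the vehicles ordered. Greenshields' law $V(s)=v_f(1-1/s)$, used in [1] with $\rho=1/s$, satisfies the assumption when $\sigma^2<v_f$. Assumption 1 is in force throughout. Except in Section V-B, we choose the unit of length so that $\sigma=1$.

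Let $U'=V$. For $v<v_f$, define the probability measure

$$\nu_v(ds)=e^{vs-U(s)-\psi(v)}\,ds\quad\text{on }(0,\infty),\tag{3}$$

where $\psi(v)$ is the normalization. Its mean is $S(v)=\psi'(v)$ and its variance is $\tau(v)=S'(v)$. The next proposition, proved in Appendix A, is a form of Burke's theorem; compare [9], [12].

**Proposition 1.** *We have $\tau'>0$. For each $v<v_f$, there is a solution $Y^v$ on $\mathbb R$ with $Y^v_0(t)=vt+B_0(t)$ and stationary gaps, called the equilibrium of speed $v$, with the following properties.*

*(a) Each $Y^v_n$ has the increments of a Brownian motion with drift $v$. The gap $s_n(t)$ is a function, the same for all $n$, of the increments of $Y^v_{n-1}-B_n$ before $t$. At a fixed time, the gaps are independent with law $\nu_v$.*

*(b) If $u>v$, then $Y^u_n(t)-Y^v_n(t)$ is nondecreasing in $t$ and nonincreasing in $n$.*

*(c) Up to a common additive constant, $(\check Y^v_{N-n})_{0\le n\le N}$ has the law of $(Y_n^v)_{0\le n\le N}$. Given the increments of $Y^v_n$, the gaps ahead of vehicle $n$ are independent of those behind it.*

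The fundamental diagram of the noisy traffic is thus $\rho=1/S(v)$. A wave of vehicle speed $v$ takes the time $\tau(v)$ to pass from one vehicle to the next.

## III. Observer Design and Preliminaries

### A. Observer design

Fix a range of speeds $J=[v_-,v_+]$ with $v_-<v_+<v_f$. Let $y$ be a continuous measurement of $X_0$. We estimate the positions by

$$\hat X_n(t)=\min_{v\in J}\Big\{y\big(t-n\tau(v)\big)+n\big(v\tau(v)-S(v)\big)\Big\}.\tag{4}$$

This is the Lax–Hopf formula, restricted to speeds in $J$, for

$$\partial_n\hat X+S(\partial_t\hat X)=0,\qquad \hat X_0=y,$$

which is the LWR equation in vehicle coordinates [3], [13]. It is therefore the integrated form of the inviscid observer of [1], whose only boundary is the leading PV. It is causal and needs neither the initial state nor density measurements.

Our aim is to bound $X_n-\hat X_n$ and to compare it with the error of any other estimator.

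### B. Preliminaries

The *inflow boundary* of a rectangle $\{i,\dots,n\}\times[t_1,t_2]$ consists of its points with index $i$ or time $t_1$. Set $\alpha=1/(10k)$. A solution is *$h$-tame* on a rectangle if its gaps there lie in $[e^{-h^\alpha},h^\alpha]$.

**Lemma 1 (Comparison).** *Let $h$ be large and $\beta=h^{-1/6}$. Let $X,Z,W^1,\dots,W^M$ be solutions on a rectangle, driven by the same noise. Each of the following inequalities holds on the rectangle if it holds on the inflow boundary:*

*(i) $X\ge\frac12(W^1+W^2)$;*

*(ii) $X\ge-\beta^{-1}\log\sum_pe^{-\beta W^p}$, provided the $W^p$ are $h$-tame;*

*(iii) $X-Z\le b_0+\sum_pb_pe^{\beta(Z-W^p)}$, with constants $b_0\in\mathbb R$ and $b_p\ge0$, provided $Z$ and the $W^p$ are $h$-tame.*

*Proof.* Suppose that $\underline X$ has positive gaps $\underline s_j$ and satisfies $\frac{d}{dt}(\underline X_j-B_j)\le V(\underline s_j)$. If $\underline X_{j-1}\le X_{j-1}$, then $\underline X_j-X_j$ cannot increase while it is positive. By induction on $j$, the inequality $\underline X\le X$ propagates from the inflow boundary. Concavity of $V$ now gives (i).

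Write $V(s)=\Phi(e^{-\beta s})$. Then $\Phi''$ has the sign of $V''+\beta V'$. By (2), $\Phi$ is concave on the range of $h$-tame gaps for large $h$. Let $\underline X$ be the right side of (ii), and let $\pi_p$ be weights with sum one, proportional to $e^{-\beta W^p_j}$. With $s_j^p$ the gaps of $W^p$,

$$e^{-\beta\underline s_j}=\sum_p\pi_pe^{-\beta s^p_j},\qquad \frac{d}{dt}(\underline X_j-B_j)=\sum_p\pi_pV(s_j^p)\le V(\underline s_j),$$

by Jensen's inequality. This proves (ii).

For (iii), let $d=X-Z$ and $q=e^{\beta(Z-W^p)}$. The tangent inequalities for $V$ and $\Phi$ at the gap $s_j^Z$ give

$$\dot d_j\le V'(s^Z_j)(d_{j-1}-d_j),\qquad \dot q_j\ge V'(s^Z_j)(q_{j-1}-q_j).$$

Constants solve the corresponding linear equation. Since $V'\ge0$, induction on $j$ concludes the proof. ∎

By (ii), if $X\ge\min_pW^p$ on the inflow boundary, then $X\ge\min_pW^p-\beta^{-1}\log M$ everywhere. This is an approximate version of the envelope property of exclusion processes [14].

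**Lemma 2 (Equilibrium estimates).** *Let $v$ range over a compact subset of $(-\infty,v_f)$. Each gap of $Y^v$ satisfies*

$$\mathbb P\big(s_n(t)\notin[e^{-h^\alpha},h^\alpha]\text{ for some }t\in[0,T]\big)\le C(1+T)e^{-ch^\alpha}.\tag{5}$$

*Let $\zeta_n=Y_n^v(n\tau(v))-n(v\tau(v)-S(v))$. Then $\mathbb E\zeta_n^2\le Cn^{2/3}$, and*

$$\mathbb P\big(|\zeta_n|>Cr^2n^{1/3}\big)\le Ce^{-r^3}+Ce^{-cn^\alpha},\qquad1\le r\le cn^{1/3}.\tag{6}$$

Estimates of this type are proved in [9], [10] for other interactions. Appendix B gives a proof under Assumption 1. By Proposition 1(a), they apply with any vehicle as leader and any origin of time.

**Lemma 3 (Shifts).** *Let $\omega$ be a Brownian motion with drift, and let $\Psi$ be a functional of its increments with values in $[0,1]$. For deterministic $F$,*

$$\mathbb E\Psi(\omega+F)\le e^{\|F\|^2/2}\big(\mathbb E\Psi(\omega)\big)^{1/2}.\tag{7}$$

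*If $F_1',\dots,F_M'$ have disjoint supports and $\|F_p\|\le b$, then*

$$\Big|\mathbb E\Psi(\omega)-\frac1M\sum_{p=1}^M\mathbb E\Psi(\omega+F_p)\Big|\le e^{b^2/2}M^{-1/2}.\tag{8}$$

*Proof.* The Cameron–Martin density of the shift by $F$ has mean $1$ and second moment $e^{\|F\|^2}$. The densities associated with the $F_p$ are independent. Both bounds follow from the Cauchy–Schwarz inequality. ∎

## IV. Convergence and Optimality

### A. Error analysis of (4)

**Theorem 1.** *Fix $J$, $d_0>0$ and $q\ge2$. There is $C$ such that, for each $N\ge2$, the following holds on an event of probability at least $1-CN^{-q}$. Let $X$ be any solution of (1) on $[0,T]$, with $T\le N^q$, such that for some $a\ge0$,*

$$\begin{gathered}X_0(0)-X_N(0)\le d_0N,\\ v_-(t-t')-a\le X_0(t)-X_0(t')\le v_+(t-t')+a,\qquad0\le t'\le t\le T.\end{gathered}\tag{9}$$

*Then, for all $1\le n\le N$ and $CN\le t\le T$,*

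$$|X_n(t)-\hat X_n(t)|\le CN^{1/3}(\log N)^{2/3}+2a+\sup_{[0,T]}|y-X_0|.\tag{10}$$

**Remark 1.** A leader with speed in $J$ satisfies (9) with $a=0$. The condition $v_+<v_f$ plays the role of the positive lower bound on the density in [1]. The leader may stop and restart, so shocks and mixed regimes are covered. The event does not depend on the leader, which may therefore react to its followers, as on a ring road.

*Proof.* Formula (4) is 1-Lipschitz in $y$ for the uniform norm, so we take $y=X_0$. We may assume that $N$ is large. Set

$$\lambda=\log N,\qquad\beta=N^{-1/6},\qquad\varepsilon_n=n^{1/3}\lambda^{2/3}+N^{1/4}.$$

*Step 1: the event.* Choose $\eta>0$ with $v_++\eta<v_f$, and let $J'=[v_--\eta,v_++\eta]$. Let $G\subset J'$ be a grid of $O(N)$ points, with mesh at most $1/N$, containing the endpoints of $J$ and $J'$. We require that each $Y^v$, $v\in G$, be $N$-tame on $[0,N^q]$ and satisfy

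$$\big|Y^v_j(t)-Y^v_i(t')-v(t-t')+(j-i)S(v)\big|\le C\varepsilon_{j-i}+C\sqrt{\lambda\,|t-t'-(j-i)\tau(v)|}\tag{11}$$

for all $0\le i\le j\le N$ and $t,t'\in[0,N^q]$.

Consider first an integer $t'$ and $t=t'+(j-i)\tau(v)$. If $j-i\ge N^{1/4}$, use (6) with $r=C\lambda^{1/3}$. Otherwise, apply Chernoff's bound to the sum of the $j-i$ gaps and to the Brownian increment. General times follow because, after removal of the drift, the increments of all the $Y_j^v$ over durations $u$ are bounded by $C\sqrt{\lambda(1+u)}$ with high probability. Together with (5), a union bound shows that the event has probability at least $1-CN^{-q}$. The remaining steps are deterministic.

Define

$$\Lambda_n(r)=\max_{v\in J}\{vr-nS(v)\}.$$

For $n\geq1$, the maximizer equals $\Lambda_n'(r)$. It solves $n\tau(v)=r$ when this is possible in $J$, and is an endpoint otherwise. Since $\tau'>0$, the function $\Lambda_n'$ is $C/n$-Lipschitz.

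For $t\ge n\tau(v_+)$, we have

$$\hat X_n(t)\le X_0(t')+\Lambda_n(t-t')+a,\qquad0\le t'\le t.\tag{12}$$

This follows from (4) if $t-t'\in n\tau(J)$. Otherwise, use (9) to move $t'$ to the nearest time with this property. Moreover, $\hat X_n(t)=X_0(t_0)+\Lambda_n(t-t_0)$ for some $t_0\in[0,t]$.

*Step 2: lower bound on $X_n(t)$.* Fix $(n,t)$. For $r\ge0$, let $v(r)\in G$ be closest to the maximizer of $vr-nS(v)$ over $J'$. With $v=v(r)$,

$$vr-nS(v)\ge\Lambda_n(r)+\eta|r-n\tau(v)|-C.$$

Indeed, if the maximizer is interior, then $|r-n\tau(v)|\le C$. If it is an endpoint of $J'$, integrate the derivative $r-n\tau(\cdot)$ from the neighboring endpoint of $J$. Hence (11) gives, for $v=v(t-t')$,

$$Y^v_n(t)-Y^v_0(t')\ge\Lambda_n(t-t')+\tfrac\eta2|t-t'-n\tau(v)|-C\varepsilon_N.\tag{13}$$

For the integers $0\le p\le t$, introduce the solutions

$$W^p=Y^{v(t-p)}-Y_0^{v(t-p)}(p)+X_0(p)-a-C\varepsilon_0,\qquad W^*=Y^{v(t)}+X_0(0)-d_0N.$$

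By (9) and (11), $W^p_0\le X_0$ on $[p,p+1]\cap[0,t]$. Since gaps are positive, $W^*_j(0)\le X_j(0)$ for all $j$. The minimum of these solutions thus lies below $X$ on the inflow boundary of $\{0,\dots,n\}\times[0,t]$.

By (12) and (13), each of them is at least $\hat X_n(t)-2a-C\varepsilon_N$ at $(n,t)$. For $W^*$, this uses $t\ge CN$, so that the middle term of (13) exceeds $d_0N$. Lemma 1(ii) and $\beta^{-1}\log(t+2)\le\varepsilon_N$ yield

$$X_n(t)\ge\hat X_n(t)-2a-C\varepsilon_N.$$

*Step 3: upper bound on $X_n(t)$.* Fix any $t_0\in[0,T]$ and let $C_1=1+\tau(v_+)$. We prove by induction that

$$X_n(t)\le X_0(t_0)+a+\Lambda_n(t-t_0)+E_n,\qquad C_1n\le t\le T,\tag{14}$$

where $E_n=CN^{1/3}$ for $n\le N^{1/3}$, and $E_n=E_{\lceil n/2\rceil}+C\varepsilon_n$ otherwise. The first case follows from $X_n\le X_0$, from (9), and from $\Lambda_0\le\Lambda_n+Cn$.

Let $n>N^{1/3}$ and $i=\lceil n/2\rceil$. Fix $t\in[C_1n,T]$, and work on $\{i,\dots,n\}\times[t_1,t]$ with $t_1=C_1i$. Let $v\in G\cap J$ be closest to $v^*=\Lambda_n'(t-t_0)$. For a time $t'$, put

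$$\delta=\sqrt{\varepsilon_n/n},\qquad z=t'-t+(n-i)\tau(v),\qquad x=\frac{|z|}{n\delta}.$$

Then $N^{-1/3}\le\delta\le\eta$ and $\lambda\le n\delta^3$. Consequently,

$$z^2/n=\varepsilon_nx^2,\qquad\delta|z|=\varepsilon_nx,\qquad\sqrt{\lambda|z|}\le\varepsilon_n\sqrt x.$$

The speed $v^*$ is also the maximizer for $\Lambda_i$ at $t-t_0-(n-i)\tau(v^*)$, because the optimality condition is the same. Expanding $\Lambda_i$ at this point and then replacing $v^*$ by $v$ gives

$$\Lambda_i(t'-t_0)\le\Lambda_n(t-t_0)-v(t-t')+(n-i)S(v)+C(1+z^2/n).$$

Set $\bar X=X_0(t_0)+a+\Lambda_n(t-t_0)+E_i$. The induction hypothesis and (11) imply that, at the points $(i,t')$,

$$X-Y^v\le\bar X-Y_n^v(t)+C\varepsilon_n(1+x^2).\tag{15}$$

At $t'=t_1$ we have $z\le-(n-i)$, so $\varepsilon_nx^2\ge n/9$. Also, for $i\le j\le n$, we have $X_j(t_1)\le X_i(t_1)$ and, by (11), $Y^v_j(t_1)\ge Y^v_i(t_1)-Cn$. Thus (15) holds on the whole inflow boundary.

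We now dominate $x^2$ by exponential barriers. Let $w^\pm\in G$ be closest to $v\pm\delta$, and set

$$P^\pm=Y^v-Y^{w^\pm}-\big(Y_n^v(t)-Y_n^{w^\pm}(t)\big).$$

By (11) and Taylor's formula for $S$,

$$P_i^\pm(t')=-(w^\pm-v)z+O\big(\varepsilon_n(1+\sqrt x)\big).$$

Therefore $P_i^+\ge\varepsilon_n(x/2-C)$ when $z\le0$, and the same holds for $P_i^-$ when $z\ge0$. Proposition 1(b) gives $P^+_j(t_1)\ge P^+_i(t_1)$. Since $\beta\varepsilon_n\ge1$, we obtain on the inflow boundary

$$1+x^2\le C\big(1+e^{\beta P^+}+e^{\beta P^-}\big).$$

Insert this in (15) and apply Lemma 1(iii) with $Z=Y^v$. Both $P^\pm$ vanish at $(n,t)$, so $X_n(t)\le\bar X+C\varepsilon_n$. This is (14).

Summing the recursion gives $E_n\le CN^{1/3}\lambda^{2/3}+CN^{1/4}\lambda$. Choosing $t_0$ as after (12) completes the proof. ∎

**Remark 2.** Theorem 1 also controls the density. Let $\mathcal E$ be the right side of (10). By (12), $\hat X_{n+j}\le\hat X_n-jS(v_-)+2\mathcal E$, so at most $C\mathcal E$ estimated positions lie within $\mathcal E$ of any given point. The number of vehicles in any interval between the PVs is therefore estimated within $C\mathcal E$.

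### B. Limits of any estimator

The observer ignores the rear PV, although the noise of every unobserved driver eventually acts on it. We now show that neither this PV nor future data can improve the order of the error.

Let $X=Y^v$, and fix a vehicle $n$ and an integer $m\le\min(n,N-n)$. The *data* $\mathcal D$ consist of the exact trajectories, for all $t\in\mathbb R$, of all the vehicles $j$ with $|j-n|\ge m$. An *estimator* $\tilde X$ is any measurable function of $\mathcal D$. This setting allows additional PVs, as well as PVs that measure the gaps around them.

**Theorem 2.** *Consider the equilibrium of a fixed speed $v<v_f$.*

*(a) For each $\eta>0$, there is $\kappa>0$ such that the following holds for large $m$ and any $t$. Let $\ell=\kappa m^{2/3}$, and let $\xi$ be the difference between $X_n$ and its chord on $[t-\ell,t+\ell]$. Let $\mathcal D^+$ consist of $\mathcal D$ and the path $X_n$ outside $(t-\ell,t+\ell)$. Then the law of $(\xi,\mathcal D^+)$ is within $\eta$, in total variation, of the product of its marginals.*

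*(b) There is $c>0$ such that, for large $m$, every estimator satisfies, at each time $t$,*
$$\mathbb P\big(|\tilde X(t)-X_n(t)|\ge c\,m^{1/3}\big)\ge\tfrac12.$$

*(c) There is $c>0$ such that, for large $m$, every estimator satisfies*
$$\mathbb P\Big(\sup_{0\le t\le m}|\tilde X(t)-X_n(t)|\ge c\,m^{1/3}(\log m)^{2/3}\Big)\ge\tfrac13.$$

The idea is that a short maneuver of vehicle $n$ is absorbed by a shock before it reaches the observed vehicles behind. By the reflection symmetry, it leaves no trace on those ahead either.

To make this precise, note that Proposition 1(a) defines the followers of any random leader whose increments have a law absolutely continuous with respect to those of $Y_0^v$. The construction is causal and commutes with translations of the road. For two leader paths $x,x'$, let $\Delta(x,x')$ be the total variation distance between the joint laws of their followers of ranks $m,\dots,N$.

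Since vehicle $0$ is observed and $X_0(0)=0$, each estimator extends to translated data so as to commute with translations. We may then attach the origin of the road to the path $\omega=X_n$, and regard $\mathcal D$ as drawn from a conditional law $\mathcal K(\omega)$ that also commutes with translations. Proposition 1(c) gives

$$d_{TV}\big(\mathcal K(x),\mathcal K(x')\big)\le\Delta(x,x')+\Delta(\check x,\check x').\tag{16}$$

Let $\varphi$ equal $1$ on $[-1,1]$, vanish outside $[-2,2]$, and be linear in between. For an integer $h$ and $1\le K\le\log h$, set

$$L=Kh^{2/3},\qquad H=K^2h^{1/3},\qquad f_{h,K}(t)=AH\varphi(t/L).\tag{17}$$

Then $\|f_{h,K}\|^2=2A^2K^3$. The constant $A$ is provided by the next lemma, which is proved in Appendix C.

**Lemma 4 (Erasure).** *There are constants $A\ge1$ and $C$ with the following property. Let $h<m$, $1\le K\le\log h$, $f=f_{h,K}$, and let $\omega$ be a Brownian motion with drift $v$. Let $g$ be a possibly random continuous function vanishing outside $[-L,L]$. Assume that the increments of $\omega+g$ have the law of those of $\omega+g_0$, for a deterministic $g_0$ with $\|g_0\|^2\le\log^4h$. Then*

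$$\mathbb E\,\Delta(\omega+f,\omega+f+g)\le Ce^{-K^3}+\mathbb P(\sup|g|>H).\tag{18}$$

We combine this lemma with the two-point and mixture arguments of nonparametric statistics [16].

*Proof of Theorem 2.* (a) By stationarity, take $t=0$. The process $\xi$ is a Brownian bridge, independent of $\omega$ outside $(-\ell,\ell)$ when the origin is chosen so that $\omega(-\ell)=0$. Let $\xi'$ be an independent copy, and let $g=\xi'-\xi$, extended by zero. Drawing the data from $\mathcal K(\omega+g)$ in place of $\mathcal K(\omega)$ produces the product law. By (16) and symmetry, it suffices to prove that $\mathbb E\Delta(\omega,\omega+g)\le\eta/2$.

Choose $K$ with $Ce^{-K^3}\le\eta/6$, and then $M$ with $e^{A^2K^3}M^{-1/2}\le\eta/6$. For $1\le p\le M$, let

$$h_p=8^{p-1}\lfloor8^{-M}m\rfloor,\qquad f_p=f_{h_p,K},$$

with scales $L_p,H_p$ as in (17). Since $L_{p+1}=4L_p$, the derivatives $f_p'$ have disjoint supports. By Brownian scaling, we can choose $\kappa$ so that, for large $m$, $\ell\le L_1$ and $\mathbb P(\sup|g|>H_1)\le\eta/6$. Lemma 4 with $g_0=0$ gives

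$$\mathbb E\Delta(\omega+f_p,\omega+f_p+g)\le\eta/3.$$

Adding $f_p$ to $\omega$ does not change $\xi$, since $f_p$ is constant on $[-\ell,\ell]$. Applying (8) to $\Psi(\omega)=\mathbb E[\Delta(\omega,\omega+g)\mid\omega]$ thus gives $\mathbb E\Psi(\omega)\le\eta/3+\eta/6$, as required.

(b) Take $\eta=1/4$ in (a). The position $X_n(t)$ is a function of $\mathcal D^+$ plus $\xi(t)$, which is Gaussian with variance $\ell/2$. Hence

$$\mathbb P\big(|\tilde X(t)-X_n(t)|<b\sqrt\ell\big)\le\tfrac14+\tfrac{2b}{\sqrt\pi},$$

and we take $b$ small.

(c) Let $K=(c_1\log m)^{1/3}$, where $c_1$ is chosen below. Define

$$f_1=f_{\lfloor\kappa m\rfloor,\,(2A)^{2/3}K},\qquad f_2=f_{m-1,K},$$

with scales $L_1,H_1$ and $L_2,H_2$. Fix $\kappa$, depending only on $A$, so that $2L_1\le L_2$ and $(A+1)H_1\le H_2$. Set

$$F=f_1-f_2,\qquad g(t)=H_1\varphi(2t/L_1).$$

All these functions are even and have squared norm at most $CK^3$, with $C$ independent of $c_1$.

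For the vehicles behind, (7) with the shift $-f_2$ and Lemma 4 for $f_1$ give

$$\mathbb E\Delta(\omega+F,\omega+F+g)\le e^{A^2K^3}\big(Ce^{-4A^2K^3}\big)^{1/2}\longrightarrow0.$$

For the vehicles ahead, the reflected paths are $\check\omega+f_2-f_1$ and $\check\omega+f_2-f_1-g$. Each differs from $\check\omega+f_2$ only on $[-L_2,L_2]$, and by at most $H_2$. Lemma 4 for $f_2$ and the triangle inequality bound their expected distance $\Delta$ by $Ce^{-K^3}$. By (16),

$$\mathbb E\,d_{TV}\big(\mathcal K(\omega+F),\mathcal K(\omega+F+g)\big)\longrightarrow0.$$

Choose $M=\lfloor m^{1/4}\rfloor$ times $t_p\in[0,m]$ that are more than $4L_2$ apart. Let $F_p,g_p$ be the translates of $F,g$ centered at $t_p$. Let $\Psi(x)$ be the probability under $\mathcal K(x)$ that $|\tilde X(t_p)-x(t_p)|<H_1/2$ for all $p$. Since $g_p(t_p)=H_1$, no data can meet this requirement for both $x$ and $x+g_p$. Therefore, uniformly in $p$,

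$$\mathbb E\Psi(\omega+F_p)+\mathbb E\Psi(\omega+F_p+g_p)\le1+o(1).$$

Averaging over $p$ and applying (8) to each family gives

$$2\,\mathbb E\Psi(\omega)\le1+o(1)+2m^{Cc_1}M^{-1/2}.$$

If $Cc_1<1/8$, then $\mathbb E\Psi(\omega)\le2/3$ for large $m$. Finally, $H_1$ is of order $m^{1/3}(\log m)^{2/3}$. ∎

## V. Example and Discussion

### A. Accuracy and resolution

The two theorems give matching bounds in terms of the spacing of the PVs.

**Corollary 1.** *Consider the equilibrium of a speed $v\in(v_-,v_+)$, with $y=X_0$. Conditioning on $X_0,X_N$ refers to their whole trajectories.*

*1) Over all vehicles and a time interval of length $N$, the largest error of (4) is at most $CN^{1/3}(\log N)^{2/3}$ with probability tending to one. For large $N$, that of any estimator based on $X_0,X_N$ is at least $cN^{1/3}(\log N)^{2/3}$ with probability at least $1/3$.*

*2) We have $\mathbb E|X_n(t)-\hat X_n(t)|^2\le Cn^{2/3}$. If $m=\min(n,N-n)$ is large, then*
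$$c\,m^{2/3}\le\mathbb E\operatorname{Var}\big(X_n(t)\mid X_0,X_N\big)\le Cm^{2/3}.$$

*3) Let $n=\lfloor N/2\rfloor$, and let $j\le N/4$ tend to infinity with $N$. Let $d=X_n(t)-X_{n+j}(t)$, so that $j/d$ is the density of this group of vehicles. Then*
$$\frac{\mathbb E\operatorname{Var}(d\mid X_0,X_N)}{\operatorname{Var}d}\longrightarrow\begin{cases}0&\text{if }jN^{-2/3}\to\infty,\\1&\text{if }jN^{-2/3}\to0.\end{cases}$$

*Proof.* 1) With probability tending to one, the equilibrium satisfies (9) with $T=N^2$, $d_0=S(v)+1$ and $a=C\log N$. Apply Theorem 1, Theorem 2(c) with $n=m=\lfloor N/2\rfloor$, and stationarity.

2) The term of speed $v$ in (4) differs from $X_n(t)$ by a copy of $\zeta_n$. For $u\in J$, put $z=n(\tau(u)-\tau(v))$. The term of speed $u$ equals that of speed $v$ plus a Brownian increment $B(z)$ plus

$$n\big[S(v)-S(u)-\tau(u)(v-u)\big]\ge cz^2/n.$$

Minimizing over $u$ thus changes the term of speed $v$ by at most $\sup_z(-B(z)-cz^2/n)$. In law, this is $n^{1/3}$ times a fixed square-integrable variable. Lemma 2 gives the first bound. By Proposition 1(c), the reflected estimator based on $X_N$ has mean-square error at most $C(N-n)^{2/3}$. The lower bound follows from Theorem 2(b).

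3) We have $\operatorname{Var}d=j\tau$, with $\tau=\tau(v)$, so the first case follows from 2). In the second case, fix $\eta$ and take $\xi,\ell$ from Theorem 2(a) with $m=n$. Lemma 2, with vehicle $n$ as leader, gives in $L^2$

$$\begin{aligned}d-\mathbb Ed&=X_n(t)-X_n(t-j\tau)-vj\tau+O(j^{1/3})\\&=\xi(t)-\xi(t-j\tau)+O\big(j^{1/3}+j\ell^{-1/2}\big).\end{aligned}$$

The remainder is $o(\sqrt j)$. The variable $Z=(\xi(t)-\xi(t-j\tau))/\sqrt{j\tau}$ is centered Gaussian with variance at most one. By Theorem 2(a), it can be coupled with a copy $Z'$ independent of the data so that $\mathbb P(Z\ne Z')\le\eta$. Hence

$$\big\|\mathbb E[Z\mid X_0,X_N]\big\|_{L^2}\le\|Z-Z'\|_{L^2}\le C\eta^{1/4}.$$

Since $\eta$ is arbitrary, the fraction of $\operatorname{Var}d$ explained by the PVs tends to zero. ∎

For a proportion $p=1/N$ of evenly spaced PVs, the optimal position error in equilibrium thus scales as $p^{-1/3}$ and the resolution as $p^{-2/3}$. By Proposition 1(a), linear interpolation between the current positions of the PVs has mean-square error $\tau(v)\,n(N-n)/N$, which gives the slower law $p^{-1/2}$.

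### B. The Greenshields law

Take $V(s)=v_f(1-1/s)$ and $\sigma^2<v_f$. In the original units, $\nu_v$ is the Gamma law with density proportional to $s^{v_f/\sigma^2}e^{-(v_f-v)s/\sigma^2}$. The mean gap and the flow are

$$S(v)=\frac{v_f+\sigma^2}{v_f-v},\qquad Q(\rho)=\rho\big(v_f-(v_f+\sigma^2)\rho\big).$$

With $\tau=S'$, the observer becomes

$$\hat X_n(t)=\min_{r\in n\tau(J)}\Big\{y(t-r)+v_fr-2\sqrt{(v_f+\sigma^2)\,n\,r}\Big\}.$$

An order-optimal estimator is therefore the inviscid Burgers observer of [1], with the jam density lowered from $1$ to $v_f/(v_f+\sigma^2)$. This correction is necessary. Without it, the mean gap is wrong by $\sigma^2/(v_f-v)$, and the error in equilibrium grows linearly in $n$.

## VI. Conclusion

For a noisy follow-the-leader model, we have identified the order of the best possible reconstruction error from PVs. It is attained by a deterministic, causal observer that uses only the position of the leading PV. The upper bound covers non-equilibrium traffic with leader speeds bounded away from the free-flow speed, while the matching lower bound already holds in equilibrium.

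The constants are not explicit, and the model assumes one lane, identical drivers, white noise, and known $V$ and $\sigma$. Triangular diagrams, which violate (2), and drivers with inertia are not covered.

## Appendix A: Proof of Proposition 1

*One gap.* The first gap solves $ds=(v-V(s))dt+d(B_0-B_1)$, with generator $\mathcal A=\partial_s^2+(v-V)\partial_s$. Choose $\kappa>0$ so that $v-V(s)\ge(1+\kappa)/s$ near $0$ and $V(s)-v\ge2\kappa$ near infinity. Let $\Gamma$ be a positive $C^2$ function equal to $s^{-\kappa}$ near $0$ and to $e^{\kappa s}$ near infinity. Then $\mathcal A\Gamma\le0$ near both ends, so $\mathcal A\Gamma\le C$. Also $\int\Gamma d\nu_v\le C$. These bounds are locally uniform in $v$, and optional stopping gives

$$\mathbb P\Big(\sup_{[0,T]}\Gamma(s)\ge b\Big)\le\frac{\mathbb E\Gamma(s(0))+CT}{b}.\tag{19}$$

The diffusion therefore stays in $(0,\infty)$. Its normalized speed measure is $\nu_v$, so it is reversible and ergodic for $\nu_v$.

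Take a two-sided stationary version $s$, its driving noise $B_0-B_1$, and an independent Brownian motion $B_0+B_1$ of variance $2$. Let $s^{(T)}$ be the solution with the same noise started from $1$ at time $-T$. The distance $|s-s^{(T)}|$ is nonincreasing. If $V'(2s_0)>0$, it decreases at rate at least $c\min(1,|s-s^{(T)}|)$ whenever $s\le s_0$. By ergodicity, $s^{(T)}(t)\to s(t)$ in probability. Hence $s(t)$ is a function of the past increments of $B_0-B_1$. Set $Y_1=Y_0-s$.

*Reflection.* We have $d(Y_0+Y_1)=(v+V(s))dt+d(B_0+B_1)$, where $B_0+B_1$ is independent of the reversible process $s$. Thus $(\check Y_1,\check Y_0)$ has the law of $(Y_0,Y_1)$ up to a common constant. In particular, $Y_1$ has Brownian increments with drift $v$, and the construction can be iterated.

The gap $s_1(t)$ is independent of the future increments of $Y_0$. By reflection, it is independent of the past increments of $Y_1$, and hence of $(s_2(t),s_3(t),\dots)$. Induction proves (a).

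By construction, the increment processes of the $Y_n$, together with the gaps that link them, form a Markov chain in $n$. Each link has the same reflection-invariant law. This proves (c).

*Monotonicity.* Consider two solutions $X,X'$ with the same noise and gaps $s_n,s_n'$. If $X_{n-1}-X'_{n-1}$ is nondecreasing, then an initial inequality $s_n\ge s_n'$ is preserved. It follows that $X_n-X_n'$, whose derivative is $V(s_n)-V(s_n')$, is nondecreasing. Applying this to the approximations $s^{(T)}$ and using induction on $n$ proves (b).

*Sign of $\tau'$.* Under $\nu_v$, the quantity $\tau'$ is the third central moment. The polynomial

$$P(s)=(s-S)^2-\frac{\tau'}{\tau}(s-S)-\tau$$

is orthogonal to the affine functions, so it has two distinct roots in $(0,\infty)$. Integration by parts gives $\int(V-v)P\,d\nu_v=\int P'd\nu_v=-\tau'/\tau$. Let $l$ be the affine function equal to $V$ at the two roots. By concavity $(V-l)P\le0$, and this product does not vanish identically because $V$ is not affine. Hence $\tau'>0$. ∎

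## Appendix B: Proof of Lemma 2

Inequality (5) is (19) with $b=e^{\kappa h^\alpha}$. For the other claims we may assume that $n$ is large.

Let $X^{u,w}$ be the solution for $t\ge0$ with the initial positions of $Y^u$ and the leader of $Y^w$. It exists almost surely, because $\nu_u$ and $\nu_w$ are equivalent and the initial gaps are independent of the future noise. By the monotonicity argument of Appendix A, its gaps lie between those of $Y^u$ and $Y^w$.

Put $t=n\tau(v)$ and $\mu(w)=wt-nS(w)$. We use the identity of Rains and Emrah–Janjigian–Seppäläinen [15], adapted to interacting diffusions in [9]:

$$\mathbb E\exp\big((u-w)X_n^{u,w}(t)\big)=\exp\int_w^u\mu.\tag{20}$$

To verify it, write $X^{u,w}_n(t)$ as $-\sum_js_j(0)$ plus the displacement of vehicle $n$. The weight $e^{(w-u)\sum_js_j(0)}$ turns $\nu_u^{\otimes n}$ into $e^{n(\psi(w)-\psi(u))}\nu_w^{\otimes n}$. Under $\nu_w^{\otimes n}$, the displacement is Gaussian with mean $wt$ and variance $t$, and contributes the factor $e^{t(u^2-w^2)/2}$.

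Let $\delta=rn^{-1/3}$. Since $\mu'(v)=0$, we have $|\mu(w)-\mu(v)|\le Cn\delta^2$ for $|w-v|\le3\delta$. By (20) and Markov's inequality, outside an event of probability $4e^{-r^3}$, the values at $(n,t)$ satisfy

$$X^{v,v-\delta}\le\mu(v)+Cn\delta^2,\qquad X^{w-\delta,w}\ge\mu(v)-Cn\delta^2\quad\text{for }w\in\{v-2\delta,\,v,\,v+\delta\}.$$

By (5), these solutions are $n$-tame on $[0,t]$ outside an event of probability $Ce^{-cn^\alpha}$.

The solution $X^{v,w}$ has the initial positions of $X^{v,v+\delta}$ and the leader of $X^{w-\delta,w}$. For $w\in\{v,v-2\delta\}$, Lemma 1(ii) thus gives, at $(n,t)$,

$$X^{v,w}\ge\min\big(X^{v,v+\delta},X^{w-\delta,w}\big)-n^{1/6}\log2\ge\mu(v)-Cn\delta^2.$$

Lemma 1(i) then gives

$$X^{v,v}\le2X^{v,v-\delta}-X^{v,v-2\delta}\le\mu(v)+Cn\delta^2.$$

Since $X^{v,v}=Y^v$ and $n\delta^2=r^2n^{1/3}$, this proves (6).

Finally, $\zeta_n$ is a centered sum of $n$ independent gaps plus a centered Gaussian variable of variance $t$, so $\mathbb E\zeta_n^4\le Cn^2$. Integrating (6) up to $r=\log n$ and using Cauchy–Schwarz beyond gives $\mathbb E\zeta_n^2\le Cn^{2/3}$. ∎

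## Appendix C: Proof of Lemma 4

We may assume that $h$ is large and that $\omega=Y_0^v$. Let $Y=Y^v$. Let $X$ and $X'$ be the solutions behind $\omega+f$ and $\omega+f+g$. All are driven by the same noise, independent of $(\omega,g)$, and they coincide before time $-2L$. Set

$$\beta=h^{-1/6},\qquad\delta=Kh^{-1/3},\qquad D^\theta=Y^{v+\theta\delta}-Y,\qquad t_z=h\tau(v)+zL.$$

Note that $D_0^\theta(t)=\theta Ht/L$, $h\delta=L$, $h\delta^2=H$, $K^3L=H^2$ and $\beta H\ge h^{1/6}$.

*Step 1: the good event.* Fix $\theta$ and $z$. Apply (6) with $r=K$ to $Y$ and to $Y^{v+\theta\delta}$. Then use Gaussian tails to pass from their characteristic times to $t_z$, over durations at most $(|z|+C|\theta|)L$. For large $h$, with probability at least $1-Ce^{-K^3}$,

$$\Big|\frac{D_h^\theta(t_z)}H-\theta z+\frac{\tau'(v)}2\theta^2\Big|\le C_2\big(1+|z|^{1/2}+|\theta|^{1/2}\big),$$

where $C_2$ does not depend on $\theta$ or $z$. Since $\tau'(v)>0$, we can fix constants $r,\theta,R\ge3$, in this order, so that with probability at least $1-Ce^{-K^3}$,

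$$\begin{gathered}D_h^{1}(t_r)\ge3H,\qquad D_h^{-1}(t_{-r})\ge3H,\\ D_h^\theta(t_r)\le-3\theta H,\qquad(D_h^\theta-D_h^{2\theta})(t_{-r})\le(\theta R-1)H.\end{gathered}\tag{21}$$

None of these choices involves $A$. We set $A=\theta R+3$ and

$$\mathcal R=\{0,\dots,h+1\}\times[-RL,t_r+1].$$

The good event is that (21) holds, that $\sup|g|\le H$, and that $X$, $X'$ and the five equilibria involved in (21) are $h$-tame on $\mathcal R$. By (5) and (7), tameness fails with probability at most $Ce^{C\log^4h-ch^\alpha}\le Ce^{-K^3}$. The complement of the good event thus has probability at most the right side of (18).

*Step 2: the bump $f$ is flattened.* Work on the good event, and let $X''$ be either $X$ or $X'$. On the inflow boundary, $X''-Y$ vanishes except at the points $(0,t)$ with $|t|\le2L$, where it is at most $(A+1)H$. Lemma 1(iii) with $Z=Y$ gives, for either sign,

$$X''-Y\le(A+1)He^{\beta(2H-D^{\pm1})}\quad\text{on }\mathcal R.\tag{22}$$

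With $Z=Y^{v+\theta\delta}$, the same lemma gives

$$X''-Y-D^\theta\le\theta RH+(A+1)He^{\beta(D^\theta+2\theta H)}+h^2e^{\beta(D^\theta-D^{2\theta}-\theta RH)}\quad\text{on }\mathcal R.\tag{23}$$

Let us check (23) on the inflow boundary. Along the leader, $-D^\theta\le\theta RH$, and the first exponential is at least $1$ for $|t|\le2L$. At time $-RL$, tameness gives $-D^\theta\le\theta RH+h^2$, while Proposition 1(b) gives $D^\theta-D^{2\theta}\ge\theta RH$.

We claim that $X''\le Y+(A-2)H$ on the set

$$\Sigma=\big(\{h\}\times[-RL,t_r+1]\big)\cup\big(\{0,\dots,h\}\times[t_r,t_r+1]\big).$$

By (21) and Proposition 1(b), $D^1\ge3H$ on the part of $\Sigma$ where $t\ge t_r$, and $D^{-1}\ge3H$ on the part where $t\le t_{-r}$. On these parts the claim follows from (22). On the remaining part, $D^\theta\le-3\theta H$ and $D^\theta-D^{2\theta}\le(\theta R-1)H$. Both exponentials in (23) are then at most $e^{-\beta H}$, so $X''-Y\le(\theta R+1)H$. This proves the claim.

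*Step 3: the perturbation $g$ disappears.* At each point of the inflow boundary, either $X=X'$ or both are at least $Y+(A-1)H$. By Lemma 1(ii),

$$X'\ge-\beta^{-1}\log\big(e^{-\beta X}+e^{-\beta(Y+(A-1)H)}\big)\quad\text{on }\mathcal R,$$

and the same holds with $X$ and $X'$ exchanged. With Step 2, this yields

$$|X-X'|\le\beta^{-1}e^{-\beta H}\le h^{1/6}e^{-h^{1/6}}\quad\text{on }\Sigma.\tag{24}$$

*Step 4: exact coupling.* Let $\chi(t)$ equal $1$ for $t\le t_r$, vanish for $t\ge t_r+1$, and be linear in between. Define

$$X^*_j=X_j+\chi\,(X'_j-X_j)\quad(j\le h),\qquad X^*_j=X_j\quad(j>h).$$

Since $t_r>L$, we have $X_0^*=X_0'$. Wherever the gaps of $X^*$ are positive, consider the residual drift

$$b_j=\frac d{dt}(X_j^*-B_j)-V(X^*_{j-1}-X^*_j).$$

It vanishes outside $\mathcal R$, and also for $j\le h$ and $t<t_r$. Concavity and the bound $V(s)\ge-s^{-k}$ give $V'(s)\le Cs^{-k-1}$ near $0$. On the good event, tameness and (24) therefore show that $X^*$ has positive gaps and that

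$$|b_j|\le e^{Ch^\alpha-h^{1/6}}\le e^{-h^\alpha}.$$

Let $\bar b_j=b_j$ where $b_j$ is defined and $|b_j|\le e^{-h^\alpha}$, and let $\bar b_j=0$ elsewhere. Given the two leader paths, $\bar b$ is adapted to the noise of the followers. By Girsanov's theorem and Pinsker's inequality, the conditional law of the increments of $B+\int\bar b\,dt$ is within $Che^{-h^\alpha}$ of that of $B$ in total variation.

On the good event, uniqueness shows that $X^*$ is the solution behind $X_0'$ driven by $B+\int\bar b\,dt$. Its vehicles of rank at least $m>h$ coincide with those of $X$ at all times. Hence $\mathbb E\Delta(X_0,X_0')$ is at most $Che^{-h^\alpha}$ plus the probability that the good event fails. Since $K\le\log h$, this proves (18). ∎
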